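# Mean-Square Guarantees Imply High-Probability Guarantees in Centralized and Decentralized Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

High-probability (HP) guarantees in stochastic optimization are usually derived one algorithm at a time, and are often weaker than the corresponding mean-squared error (MSE) guarantees. We prove that they follow from the MSE guarantees. Take any algorithm and any non-negative performance measure, and suppose that its expectation is at most $\mathcal B(v)$ for every martingale-difference noise of conditional variance at most $v$. Then, under $\sigma$-sub-Gaussian noise, the same algorithm achieves $e\,\mathcal B\big(4\sigma^2\log(e/\delta)\big)$ with probability at least $1-\delta$. Nothing is lost in the horizon, the dimension or the network. This follows from a moment inequality in which we identify the exact variance inflation for every noise distribution. A second theorem treats noise with only a $p$-th moment, $p\in(1,2]$: one clipping rule converts every MSE bound that is affine in the noise variances into an HP bound.

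As an application, we obtain HP rates for a family of decentralized bias-correction methods that includes gradient tracking and exact diffusion, for non-convex and Polyak-Łojasiewicz (PŁ) costs. The rates are dimension-free, allow arbitrary heterogeneity and state-dependent or heavy-tailed noise, and have the transient times known from MSE theory, up to one additive logarithm in the PŁ case.

## 1 Introduction

Suppose that $n\ge1$ agents use noisy gradients to solve
$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i\in[n]}f_i(x)\Big\},\tag{1}$$
where only agent $i$ has access to $f_i$. Let $F\ge0$ measure the error of a run. Most convergence theorems bound $\mathbb E[F]$ under a variance condition on the noise. We call these MSE bounds. For a single run, Markov's inequality turns them into a guarantee that degrades as $1/\delta$ in the failure probability $\delta$.

To obtain $\log(1/\delta)$ instead, one normally assumes light tails and repeats the analysis with moment-generating functions. This is laborious for methods with several coupled recursions, and it tends to lose accuracy. For example, the first HP analysis of stochastic gradient tracking, by Armacki, Cai and Sayed [1], depends more strongly on the network than the MSE analysis does. It also contains a factor $\log d$, and allows the noise to grow with the gradient only if the growth is damped by the step-size. The authors ask for HP guarantees for a unified bias-correction framework, and for heavy-tailed noise.

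Behind these questions lies a general one: *can an algorithm have a good MSE guarantee and still fail to concentrate under light-tailed noise?* We show that it cannot, provided that the MSE guarantee holds for martingale-difference noise.

### 1.1 Literature Review

**Centralized HP Results.** Under light tails, separate arguments have been developed for averaged SGD [2], its last iterate [3], momentum and adaptive methods [4, 5], and many others. Under heavy tails, clipped variants have likewise been analyzed method by method [6, 7, 8].

**General Reductions.** Confidence can be boosted by running a method repeatedly and combining the outputs [9, 10, 11], but this says nothing about a single run. Rakhlin and Sridharan [12] amplify in-expectation bounds to tail bounds for suprema of martingales, using deterministic regret inequalities. The closest work in spirit is that of Attia and Koren [13]. For an arbitrary algorithm, they replace a light-tailed oracle by a bounded one with the same mean. Their reduction still requires an HP analysis for bounded noise, and it loses a logarithm of the horizon. We know of no earlier result that derives HP bounds from MSE bounds for arbitrary algorithms.

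**Decentralized MSE Results.** Gradient tracking (GT) and exact diffusion (ED) converge without bounds on heterogeneity [14, 15, 16]. Sharper network dependence for symmetric weights was obtained by Alghunaim and Yuan [17] in a unified framework, and for GT by Koloskova, Lin and Stich [18]. In-expectation rates under heavy tails appear in [19].

**Decentralized HP Results.** Linear speed-up in the HP sense is known for decentralized SGD [20] and for GT [1]. Recently, [21] established order-optimal non-convex rates for clipped decentralized SGD under heavy tails and bounded heterogeneity.

**Table 1.** Orders of transient times, that is, of the number of iterations after which the centralized rate dominates. Here $1-\lambda$ is the spectral gap. In our PŁ entries, $n$ stands for $n+\log\frac1{1-\lambda}$.

| Work | Type | Method and weights | Non-convex | PŁ |
|---|---|---|---|---|
| [16] | MSE | GT, doubly stochastic | $n^3/(1-\lambda)^6$ | $n/(1-\lambda)^3$ |
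| [17] | MSE | ED, positive semidefinite | $n^3/(1-\lambda)^2$ | $n/(1-\lambda)$ |
| [1] | HP | GT, doubly stochastic | $n^3/(1-\lambda)^8$ | $n^{1+\epsilon}/(1-\lambda)^{4+2\epsilon}$ |
| Theorems 3–4 | HP | GT, doubly stochastic, time-varying | $n^3/(1-\lambda)^6$ | $n/(1-\lambda)^3$ |
| Theorems 3–4 | HP | GT and ED, positive semidefinite | $n^3/(1-\lambda)^2$ | $n/(1-\lambda)$ |

### 1.2 Contributions

1. We bound the $L^q$ norm of any non-negative function of the noise by its worst-case *mean* over martingale noise of inflated variance (Theorem 1). This gives HP bounds for unmodified algorithms (Corollary 1).

2. We show that the inflation is the smallest possible for every noise distribution, and that the martingale hypothesis cannot be dropped in general (Proposition 1). For sequential methods such as SGD, an MSE bound for the usual memoryless oracle is enough (Proposition 2).

3. We give a clipping rule that transfers affine MSE bounds to heavy-tailed noise, with the dependence on $\delta$ of optimal mean estimation (Theorem 2).

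4. We deduce HP rates for a unified family of bias-correction methods (Theorems 3–4). These close the gap in transient times between [1] and [16], remove the factor $\log d$, and allow undamped state-dependent noise.

**Technical Challenges and Novelty.** With an arbitrary algorithm there is no recursion to analyze, so we modify the noise instead. We first tilt its law toward the bad runs, which makes it biased. We then restore the zero mean by adding a rare, large value at each step. The new noise may have very heavy tails, but its variance stays small, so the MSE theorem applies to it. In this way, a rare failure under light tails becomes a typical failure under bounded variance.

Several ingredients are classical. Tilting toward the bad event underlies Marton's transportation method [22]. Reduction to one step is standard for martingale inequalities [23], and a mean-restoring modification of the oracle is used in [13]. What is new is the transfer principle itself and the exact computation of its cost.

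**Paper Organization.** Sections 2 and 3 describe the model and the methods, Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and operator norms. Further, $\|Z\|_{L^q}=(\mathbb E\|Z\|^q)^{1/q}$, $q'=q/(q-1)$ and $J=\frac1n\mathbf 1\mathbf 1^\top$. Throughout, $\delta\in(0,1)$ and
$$\ell:=\log(e/\delta)>1.$$
In theorem statements, $\mathcal O(\cdot)$ hides only universal constants.

## 2 Problem Setup

Fix a problem instance and an algorithm that makes $N$ oracle calls and is deterministic given the answers. The $k$-th answer is $\nabla_k+z_k\in\mathbb R^d$, where $\nabla_k$ is the exact answer to the query and $z_k$ is the noise. The query is a Borel function of $z_{<k}=(z_1,\dots,z_{k-1})$. Hence any performance measure is a Borel function
$$F:(\mathbb R^d)^N\to[0,\infty).$$
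Our transfer theorems use nothing else about the algorithm. Parallel calls are listed in a fixed order. For $n$ agents and $T$ iterations, we take $N=nT$ and order the noise vectors $z_i^t$ first by iteration and then by agent.

**Definition 1.** A law on $(\mathbb R^d)^N$ is a *martingale noise* if, for each $k$, the conditional law of $z_k$ given $z_{<k}$ almost surely has mean zero. A *variance profile* $v$ is a sequence of Borel functions $v_k(z_{<k})\in[0,\infty)$. We denote by $\mathcal M(v)$ the set of martingale noises with $\mathbb E[\|z_k\|^2\mid z_{<k}]\le v_k(z_{<k})$ almost surely for all $k$, and set
$$\mathcal B(v):=\sup_{R\in\mathcal M(v)}\mathbb E_R[F].$$

An MSE theorem for martingale noise is an upper bound on $\mathcal B(v)$. A profile may depend on the current iterate, which covers state-dependent variance conditions. Under a martingale noise, the noises of different agents are uncorrelated but need not be independent.

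The applications use the following conditions on the costs.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f^\star:=\inf f>-\infty$.

**Assumption 2.** For some $\mu\in(0,L]$ and all $x$, we have $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$. We write $\kappa=L/\mu$.

They also use one of two conditions on the noise. Here $x_i^t$ is the model of agent $i$ at time $t$.

**Assumption 3 (light tails).** There are $\sigma_i>0$ and $\rho\ge0$ such that, conditionally on all earlier noise vectors, $z_i^t$ has mean zero and
$$\mathbb E\exp\Big(\frac{\|z_i^t\|^2}{\sigma_i^2+\rho^2\|\nabla f(x_i^t)\|^2}\Big)\le e.$$
We write $\sigma^2=\frac1n\sum_i\sigma_i^2$.

**Assumption 4 (heavy tails).** There are $p\in(1,2]$ and $\sigma>0$ such that, conditionally on the past, repeated answers $g$ to the $k$-th query are i.i.d., with $\mathbb E g=\nabla_k$ and $\mathbb E\|g-\nabla_k\|^p\le\sigma^p$.

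Assumption 3 contains the relaxed sub-Gaussian condition of [1], even without its step-size damping. Indeed, suppose that $\mathbb E\exp(\|z\|^2/\sigma^2)\le e^y$ with $y=1+\rho\|\nabla f(x)\|$. Jensen's inequality gives $\mathbb E\exp(\|z\|^2/(\sigma^2y))\le e$, and $y\le2+\rho^2\|\nabla f(x)\|^2$.

## 3 The Methods

**Bias-correction methods.** All agents start from the same deterministic point $x^1$. We write $\mathbf x^t,\mathbf g^t$ for the stacked models and oracle answers, $\bar x^t,\bar g^t$ for their network averages, and $\mathbf e^t=\mathbf x^t-\mathbf 1\otimes\bar x^t$. Matrices of size $n\times n$ act on the agent index. GT, in the form studied in [1], is
$$\mathbf y^t=W_t(\mathbf y^{t-1}+\mathbf g^t-\mathbf g^{t-1}),\qquad\mathbf x^{t+1}=W_t(\mathbf x^t-\alpha_t\mathbf y^t),$$
with $\mathbf y^0=\mathbf g^0=0$. ED [14, 15], in primal-dual form, is
$$\boldsymbol\psi^t=\mathbf x^t-\alpha_t(\mathbf g^t+\mathbf u^t),\qquad\mathbf x^{t+1}=W\boldsymbol\psi^t,\qquad\mathbf u^{t+1}=\mathbf u^t+\frac{\boldsymbol\psi^t-\mathbf x^{t+1}}{\alpha_t},$$
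with $\mathbf u^1=0$. We treat both through the following definition.

**Definition 2.** Let $c,\tau\ge1$ and $r=1-1/\tau$. A method is *$(c,\tau)$-bias-corrected* if the following holds for every deterministic schedule with $1\le\alpha_t/\alpha_{t+1}\le1+1/\tau$. There are deterministic matrices $H_{t,s}$, with $H_{t,s}\mathbf 1=0$, such that for all oracle answers
$$\bar x^{t+1}=\bar x^t-\alpha_t\bar g^t,\qquad\mathbf e^{t+1}=-\sum_{s\le t}H_{t,s}\mathbf g^s,$$
and
$$\|H_{t,s}\|\le c\alpha_tr^{t-s},\qquad\Big\|\sum_{s\le t}H_{t,s}\Big\|\le c\tau\alpha_tr^{t-1}.$$

The last condition says that a constant disagreement between the agents' gradients is eventually cancelled.

**Lemma 1.** Let the weight matrices be doubly stochastic, with $\|W_t-J\|\le\lambda<1$, and let $\tau=4/(1-\lambda)$. Then GT is $(\tau,\tau)$-bias-corrected. If $W_t\equiv W$ is symmetric and positive semidefinite, then GT and ED are both $(1,\tau)$-bias-corrected.

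**A clipping rule.** For heavy tails, we place the following rule between the oracle and an arbitrary algorithm. Given weights $w_1,\dots,w_N>0$, define
$$\|w\|_{p/2}=\Big(\sum_kw_k^{p/2}\Big)^{2/p},\qquad\theta_k=\Big(\frac{w_k}{\|w\|_{p/2}}\Big)^{p/2},\qquad\gamma_k=\sigma(\ell\theta_k)^{-1/p}.$$
Note that $\sum_k\theta_k=1$.

> **Algorithm 1** (answering the $k$-th query, with an integer parameter $M$)
> 1. Draw $M+1$ answers from the oracle.
> 2. Around each of the first $M$ answers, find the smallest closed ball containing more than half of these $M$ answers. Let $o_k$ be the center of the smallest such ball, breaking ties by index.
> 3. Return the projection $\hat g_k$ of the last answer onto the ball with center $o_k$ and radius $4\gamma_k$.

Step 2 is the robust center of [9, 10], and truncation around a reference gradient goes back to [6]. The rule needs no communication between agents.

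## 4 Main Results

### 4.1 Preliminaries

For $q>1$ and a zero-mean random vector $Z\in\mathbb R^d$, define
$$\mathcal V_q(Z):=\sup_{b\in\mathbb R^d}\Big(\|b+Z\|_{L^{2q}}^2-\|b\|^2\Big).$$
At $q=1$ this expression would be the variance of $Z$. It turns out to be the exact variance that an MSE theorem must tolerate in order to control $q$-th moments.

**Lemma 2.** Let $Z$ have mean zero and let $q>1$.

1. If $\mathbb E\exp(\|Z\|^2/s^2)\le e$, then $\mathcal V_q(Z)\le4qs^2$.
2. If $\mathbb E\exp\langle u,Z\rangle\le\exp(u^\top\Sigma u/2)$ for all $u$, where $\Sigma\succeq0$, then $\mathcal V_q(Z)\le2\operatorname{tr}\Sigma+12q\|\Sigma\|$.
3. In all cases, $\mathcal V_q(Z)\le(2q-1)\|Z\|_{L^{2q}}^2$.

The third statement is a known smoothness inequality, see [24] for the scalar case. The next lemma is the key step. It completes a tilted, biased law to an unbiased one.

**Lemma 3.** Let $Z$ have law $\nu$, mean zero and $\mathcal V_q(Z)<\infty$. Let $h=h(Z)\ge0$ satisfy $\|h\|_{L^{q'}}=1$. Put $m=\mathbb E[h]\le1$, $\xi=\mathbb E[hZ]$ and
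$$\nu^h:=h\,\nu+(1-m)\,\mathrm{Dirac}\Big(-\frac{\xi}{1-m}\Big),$$
where the last term is omitted if $m=1$. Then $\nu^h$ is a probability law with mean zero and second moment at most $\mathcal V_q(Z)$.

### 4.2 The Transfer Theorem

**Theorem 1.** Let $q>1$, let $P$ be a martingale noise, and let $v$ be a variance profile. Suppose that, for each $k$ and $P$-almost every $z_{<k}$, the conditional law of $z_k$ satisfies $\mathcal V_q\le v_k(z_{<k})$. Then, for every Borel $F\ge0$,
$$\big(\mathbb E_P[F^q]\big)^{1/q}\ \le\ \mathcal B(v)=\sup_{R\in\mathcal M(v)}\mathbb E_R[F].\tag{2}$$

**Corollary 1.** Under a martingale noise, each of the following bounds holds with probability at least $1-\delta$. The parameters $s_k>0$ and $\Sigma_k\succeq0$ may be Borel functions of $z_{<k}$.

1. If $\mathbb E[\exp(\|z_k\|^2/s_k^2)\mid z_{<k}]\le e$, then $F\le e\,\mathcal B(v)$ with $v_k=4\ell s_k^2$.
2. If $\mathbb E[\exp\langle u,z_k\rangle\mid z_{<k}]\le\exp(u^\top\Sigma_ku/2)$ for all $u$, then $F\le e\,\mathcal B(v)$ with $v_k=2\operatorname{tr}\Sigma_k+12\ell\|\Sigma_k\|$.
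3. If $\mathbb E[\|z_k\|^{2q}\mid z_{<k}]\le s_k^{2q}$ for some $q>1$, then $F\le\delta^{-1/q}\mathcal B(v)$ with $v_k=(2q-1)s_k^2$.

**Remark 1.** The algorithm is not changed, and the MSE bound keeps its dependence on every parameter other than the variance. By part 2, if the effective dimension $\operatorname{tr}\Sigma_k/\|\Sigma_k\|$ is at least $\ell$, then confidence inflates the variance bound $\operatorname{tr}\Sigma_k$ by only a constant factor.

**Remark 2.** Taking $F$ to be the indicator of an event $\mathcal A$ gives
$$P(\mathcal A)\le\Big(\sup_{R\in\mathcal M(v)}R(\mathcal A)\Big)^q.$$
Thus any property that holds with probability at least $1/2$ for every martingale noise of variance at most $4q\sigma^2$ holds with probability at least $1-2^{-q}$ under $\sigma$-sub-Gaussian noise.

**Remark 3.** As an illustration, consider projected SGD with steps $1/(\mu t)$ on a $\mu$-strongly convex cost. Shamir and Zhang [25, Theorem 1] bound the expected last-iterate error by $17G^2(1+\log T)/(\mu T)$, for conditionally unbiased subgradients with second moment at most $G^2$. Suppose that the subgradients and the noise have norm at most $1$. Corollary 1, with $G^2=1+4\ell$, then gives the HP bound $\mathcal O(\ell\log T/(\mu T))$. This is a main theorem of Harvey et al. [3], who developed a new martingale inequality to prove it.

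**Remark 4.** The proof adapts to other random inputs. Suppose that an input is a doubly stochastic matrix $W$ with $\mathbb E\|(W-J)y\|^2\le(1-\varepsilon)\|y\|^2$ for all $y$, conditionally on the past. In place of Lemma 3, put the missing mass $1-m$ on $J$. Since $\|W-J\|\le1$, Hölder's inequality gives
$$\mathbb E\big[h\|(W-J)y\|^2\big]\le(1-\varepsilon)^{1/q}\|y\|^2\le(1-\varepsilon/q)\|y\|^2.$$
The rest of the proof is unchanged. Hence (2) also holds over random networks, with the supremum taken over all adapted doubly stochastic matrices of conditional gap $\varepsilon/q$.

The next result shows that the variance inflation cannot be lowered, and that independence across agents cannot be assumed in the MSE bound.

**Proposition 1.**

1. Let the $z_k$ be i.i.d. copies of a zero-mean $Z$, and let $0\le v<\mathcal V_q(Z)$ be constant. Then there is no $C$ such that $\|F\|_{L^q}\le C\,\mathcal B(v)$ for all $N$ and $F$.
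2. Let $n=2$, $d=1$ and $\delta\le e^{-4}$. For every sufficiently large $v$, there are $T$ and $F\ge0$ with the following properties. First, $\mathbb E_R[F]\le1$ for every $R\in\mathcal M(v)$ under which the two agents' noises are independent given the earlier iterations. Second, $\mathbb P(F>\delta^{-1/2})>\delta$ when the noises are independent random signs.

Consequently, a published MSE theorem that assumes independent agents can be transferred only after checking that its proof works for martingale noise. Appendices E–G provide such a proof for the methods of Section 3. For many single-agent methods, no check is needed. Call an oracle *memoryless* if its noise is drawn afresh from a zero-mean law that depends only on the query point.

**Proposition 2.** Suppose that, for every $k<N$ and every $z_{<k}$, the $(k+1)$-st query point is an injective function of $z_k$. Let $F$ be lower semicontinuous. If $\mathbb E[F]\le B$ for every memoryless oracle of variance at most $v'$, then $\mathcal B(v)\le B$ for every constant $0\le v<v'$.

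Unconstrained SGD, its heavy-ball and Nesterov variants, and AdaGrad with a positive initial accumulator all have this injectivity property.

### 4.3 Heavy-Tailed Noise

Many MSE proofs show that, for some $A\ge0$ and $w_k>0$,
$$\mathbb E_R[F]\le A+\sum_kw_k\,\mathbb E_R\|z_k\|^2\quad\text{for every bounded martingale noise }R.\tag{3}$$
Such a bound automatically controls biased noise as well.

**Lemma 4.** Assume (3). Let $Q$ be any law with bounded support, and let $b_k=\mathbb E_Q[z_k\mid z_{<k}]$. Then, for every $s>0$,
$$\mathbb E_Q\Big[F\exp\Big(-\frac1s\sum_k\sqrt{w_k}\,\|b_k\|\Big)\Big]\le A+s^2+\sum_kw_k\,\mathbb E_Q\|z_k\|^2.$$

**Theorem 2.** Let (3) and Assumption 4 hold. Answer the queries by Algorithm 1, with $M$ such that
$$\sum_k(4\ell\theta_k)^{M/2}\le\delta/2.\tag{4}$$
Then, with probability at least $1-\delta$,
$$F\le e\Big(A+144\,\sigma^2\,\ell^{\,2-2/p}\,\|w\|_{p/2}\Big).$$

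**Remark 5.** The sampling overhead is constant when $\delta$ is polynomially small. To see this, let $\theta=\max_k\theta_k$, and suppose that $16\ell^2\theta\le1$ and $\delta\ge\theta^b$ for some $b>0$. For $M\ge2$, the sum in (4) is at most $\theta^{M/4-1}$, so any $M\ge4b+5$ suffices. If it is known that $\|\nabla_k\|\le3\gamma_k$, one can take $o_k=0$. The rule is then ordinary clipping with one sample, and (4) is not needed.

**Remark 6.** For the sample mean, (3) holds with $A=0$ and $w_k=N^{-2}$. Theorem 2 gives the squared error $\mathcal O(\sigma^2(\ell/N)^{2-2/p})$, which is the minimax rate of mean estimation [26]. For constant $M$, the theorem is therefore sharp up to a constant factor.

### 4.4 Non-convex Costs

We now apply both theorems to $(c,\tau)$-bias-corrected methods, in two regimes.

- **Light tails.** Assumption 3 holds and the method is run unchanged. Set $\varsigma^2=\sigma^2\ell$ and $\varrho^2=4\ell\rho^2$.
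- **Heavy tails.** Assumption 4 holds and the queries are answered by Algorithm 1, with $M$ satisfying (4). Set $\varsigma^2=\sigma^2\ell\,(nT/\ell)^{2/p-1}$ and $\varrho=0$. The weights are given in Appendices F and G. They satisfy $\max_k\theta_k\le3c^2/T$.

Define
$$K=24c^2(\tau+\varrho^2),\qquad\Delta_f=f(x^1)-f^\star,\qquad\Delta_g=\frac1n\sum_i\|\nabla f_i(x^1)-\nabla f(x^1)\|^2.$$

**Theorem 3.** Let Assumption 1 hold, and run a $(c,\tau)$-bias-corrected method with a constant step-size $\alpha\le1/(LK)$. In either regime, with probability at least $1-\delta$,
$$\frac1{nT}\sum_{t\in[T]}\sum_{i\in[n]}\|\nabla f(x_i^t)\|^2=\mathcal O\Big(\frac{\Delta_f}{\alpha T}+\frac{\alpha L\varsigma^2}{n}+c^2\tau\alpha^2L^2\varsigma^2+\frac{\tau\Delta_g}T\Big).$$
For $\Delta_f>0$ and $\alpha=\min\big\{\frac1{LK},\sqrt{n\Delta_f/(L\varsigma^2T)}\big\}$, this bound is
$$\mathcal O\Big(\varsigma\sqrt{\frac{L\Delta_f}{nT}}+\frac{(nc^2\tau+K)L\Delta_f+\tau\Delta_g}{T}\Big).$$

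**Remark 7.** Under light tails with $\rho=0$, the step-size $\min\{1/(LK),\sqrt{n/T}\}$ does not depend on $\delta$. It gives the leading term $\ell/\sqrt{nT}$ of [1], without $\log d$ and with the transient times of Table 1. For $\rho>0$, the admissible step-size depends on $\delta$ through $K$.

**Remark 8.** Under finite variance alone ($p=2$), the leading term is $\sqrt{\ell/(nT)}$. For $c=1$, the transient time is $n^3/(1-\lambda)^2$, compared with $n^3/(1-\lambda)^4$ under bounded heterogeneity in [21]. For $p<2$, our rate $(\ell/(nT))^{(p-1)/p}$ is slower than the optimal non-convex rate attained in [21].

### 4.5 PŁ Costs

**Theorem 4.** Let Assumptions 1–2 hold and let $T\ge2$. Run a $(c,\tau)$-bias-corrected method with
$$\alpha_t=\frac6{\mu\big(t_0+\max\{0,t-\lfloor T/2\rfloor\}\big)},\qquad t_0=6\kappa K.$$
In either regime, with probability at least $1-\delta$,
$$\frac1n\sum_{i\in[n]}\big(f(x_i^{T+1})-f^\star\big)=\mathcal O\Big(\frac{\kappa\varsigma^2}{\mu nT}\Big(1+\frac{\kappa nc^2\tau}T\Big)+e^{-T/t_0}\Big(\Delta_f+\frac{\Delta_g}L\Big)\Big).$$

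**Remark 9.** The leading term has order $\ell/(nT)$ under light tails and $(\ell/(nT))^{2-2/p}$ under heavy tails. Quadratic costs contain mean estimation as a special case. Both orders are therefore optimal in $n$, $T$ and $\delta$, the second in the range where $M$ is constant. The two-phase step-size schedule follows Stich [27].

## 5 Conclusion

An MSE theorem for martingale noise contains an HP theorem for the same algorithm. If the MSE bound is affine in the variances, clipping extends the conclusion to heavy tails. For bias-correction methods, this shows that the additional network and dimension factors in earlier HP bounds are unnecessary.

The generality has a cost. Confidence multiplies the variance in Corollary 1(1). The example $F=z_1^2$ with scalar Gaussian noise shows that this is unavoidable in general, but particular algorithms can do better. It also remains open whether a general reduction can reach the optimal non-convex rate for $p<2$.

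# Appendix

## A Introduction

Appendix B lists the standard facts we use. Appendices C and D prove the transfer results. Appendices E–G treat bias-corrected methods, and Appendix H computes their transient times.

## B Useful Inequalities

**Fact 1 (duality).** If $X\ge0$ and $q>1$, then $\|X\|_{L^q}=\sup\{\mathbb E[hX]:h\ge0,\ \|h\|_{L^{q'}}=1\}$.

**Fact 2 (entropy inequality).** If $\tilde h\ge0$ and $\mathbb E\tilde h=1$, then $\mathbb E[\tilde hX]\le\mathbb E[\tilde h\log\tilde h]+\log\mathbb Ee^X$. In particular, for an event $\mathcal A$ of positive probability,
$$\mathbb E[X\mid\mathcal A]\le\log\frac1{\mathbb P(\mathcal A)}+\log\mathbb Ee^X.$$

**Fact 3** (see [4], or [1, Lemma 1] with $\rho=0$). If $\mathbb EZ=0$ and $\mathbb E\exp(\|Z\|^2/s^2)\le e$, then $\mathbb E\exp\langle u,Z\rangle\le\exp(3s^2\|u\|^2/4)$ for all $u$.

**Fact 4** (Richter–Tchakaloff, see [28]). Given a probability law and finitely many integrable functions, there is a finitely supported probability law under which these functions have the same integrals.

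## C Technical Results

**Proof of Lemma 2.** We first claim that the two conditions
$$\mathbb Ee^{\langle u,Z\rangle}\le e^{3s^2\|u\|^2/4}\ \text{ for all }u,\qquad\mathbb Ee^{\|Z\|^2/s^2}\le e^D\tag{5}$$
imply $\mathcal V_q(Z)\le(3q+D)s^2$.

Take $h\ge0$ with $\|h\|_{L^{q'}}=1$. Set $m=\mathbb Eh\in(0,1]$, $\tilde h=h/m$, $\tilde\xi=\mathbb E[\tilde hZ]$ and $\mathcal K=\mathbb E[\tilde h\log\tilde h]$. By Jensen's inequality,
$$\mathcal K\le\frac{\log\mathbb E[\tilde h^{q'}]}{q'-1}=q\log\frac1m,\qquad\text{so}\qquad m\mathcal K\le q(1-m).$$
Fact 2 with $X=\langle u,Z\rangle$, optimized over $u$, gives $\|\tilde\xi\|^2\le3s^2\mathcal K$. With $X=\|Z\|^2/s^2$, it gives $\mathbb E[\tilde h\|Z\|^2]\le s^2(\mathcal K+D)$. For $m<1$ and any $b$, it follows that
$$\begin{aligned}\mathbb E[h\|b+Z\|^2]-\|b\|^2&=-(1-m)\|b\|^2+2m\langle b,\tilde\xi\rangle+m\,\mathbb E[\tilde h\|Z\|^2]\\&\le\frac{m^2\|\tilde\xi\|^2}{1-m}+ms^2(\mathcal K+D)\\&\le\big(3qm+q(1-m)+D\big)s^2\le(3q+D)s^2.\end{aligned}$$
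If $m=1$, then $\mathcal K=0$ and $\tilde\xi=0$, so the same bound holds. The claim follows from Fact 1.

*Part 1.* By Fact 3, (5) holds with $D=1$.

*Part 2.* We may assume $\Sigma\ne0$. Let $s^2=4\|\Sigma\|$, so that the first condition in (5) holds. For an independent standard Gaussian vector $\zeta$,
$$\mathbb Ee^{\|Z\|^2/s^2}=\mathbb Ee^{\sqrt2\langle\zeta,Z\rangle/s}\le\mathbb Ee^{\zeta^\top\Sigma\zeta/s^2}=\det(I-2\Sigma/s^2)^{-1/2}\le e^{2\operatorname{tr}\Sigma/s^2}.$$
The last step uses $-\log(1-x)\le2x$ on $[0,1/2]$. Thus (5) holds with $D=2\operatorname{tr}\Sigma/s^2$.

*Part 3.* We may assume $Z\in L^{2q}$ and $b\ne0$. Let $\varphi(t)=\mathbb E\|b+tZ\|^{2q}\ge\|b\|^{2q}$. Then $\varphi'(0)=0$, and Hölder's inequality gives
$$\varphi''\le2q(2q-1)\,\mathbb E\big[\|b+tZ\|^{2q-2}\|Z\|^2\big]\le2q(2q-1)\varphi^{1-1/q}\|Z\|_{L^{2q}}^2.$$
Hence $(\varphi^{1/q})''\le\frac1q\varphi^{1/q-1}\varphi''\le2(2q-1)\|Z\|^2_{L^{2q}}$. Integrating twice over $[0,1]$ proves the bound. ∎

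**Proof of Lemma 3.** By Hölder's inequality and the definition of $\mathcal V_q$, for every $b$,
$$\mathbb E[h\|b+Z\|^2]\le\|b+Z\|^2_{L^{2q}}\le\|b\|^2+\mathcal V_q(Z).$$
Expanding the square,
$$\mathbb E[h\|Z\|^2]+2\langle b,\xi\rangle-(1-m)\|b\|^2\le\mathcal V_q(Z).$$
If $m=1$, this forces $\xi=0$, since $b$ is arbitrary, and the lemma follows. If $m<1$, then $\nu^h$ has mass one and mean zero by construction. The choice $b=\xi/(1-m)$ gives
$$\mathbb E[h\|Z\|^2]+\frac{\|\xi\|^2}{1-m}\le\mathcal V_q(Z).$$
The left-hand side is exactly the second moment of $\nu^h$. ∎

**Proof of Lemma 4.** Let $Q_k$ be the conditional law of $z_k$ given $z_{<k}$ under $Q$, and put $\epsilon_k=\sqrt{w_k}\|b_k\|/s$. We generate a sequence that follows $Q$ until it stops. If it has not stopped before step $k$, then:

- with probability $1/(1+\epsilon_k)$, we draw $z_k$ from $Q_k$;
- with probability $\epsilon_k/(1+\epsilon_k)$, we set $z_k=-b_k/\epsilon_k$ and stop.

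After stopping, all terms are zero. Each $z_k$ has mean zero given the earlier terms and the stopping status. The resulting law $R$ is therefore a martingale noise. It is bounded, because a stopping step satisfies $w_k\|z_k\|^2=s^2$.

On the event of not stopping by step $k$, the law of $(z_1,\dots,z_k)$ has density $\prod_{j\le k}(1+\epsilon_j)^{-1}\le1$ with respect to $Q$. There is at most one stopping step, so
$$\sum_kw_k\mathbb E_R\|z_k\|^2\le s^2+\sum_kw_k\mathbb E_Q\|z_k\|^2.$$
Since $F\ge0$, we also have
$$\mathbb E_R[F]\ge\mathbb E_Q\Big[F\prod_k(1+\epsilon_k)^{-1}\Big]\ge\mathbb E_Q\big[Fe^{-\sum_k\epsilon_k}\big].$$
Applying (3) to $R$ completes the proof. ∎

## D Proofs of the Transfer Results

**Proof of Theorem 1.** It suffices to treat $F$ bounded above and bounded away from zero. The general case follows by applying the result to $\min\{F,1/\epsilon\}+\epsilon$ and letting $\epsilon\downarrow0$.

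Let $P_k(\cdot\mid z_{<k})$ be Borel kernels generating $P$. On a Borel null set containing the histories at which the hypothesis fails, replace $P_k$ by $\mathrm{Dirac}(0)$. This does not change $P$, and the hypothesis now holds at every history. Define $F_N=F$ and, for $k=N,\dots,1$,
$$F_{k-1}(z_{<k})=\Big(\int F_k(z_{<k},z)^q\,P_k(dz\mid z_{<k})\Big)^{1/q},\qquad h_k=\Big(\frac{F_k}{F_{k-1}}\Big)^{q-1}.$$
Then $F_0=(\mathbb E_P[F^q])^{1/q}$. At every history,
$$\int h_k^{q'}\,dP_k=1,\qquad\int h_kF_k\,dP_k=F_{k-1}.$$

Let $R_k=P_k^{h_k}$ be the law given by Lemma 3. Its explicit formula shows that it is a Borel kernel. It has mean zero and second moment at most $v_k(z_{<k})$. Hence the law $R$ generated by $R_1,\dots,R_N$ belongs to $\mathcal M(v)$. Since $R_k\ge h_kP_k$ as measures and $F_k\ge0$,
$$\int F_k\,dR_k\ge\int h_kF_k\,dP_k=F_{k-1}.$$
Therefore $\mathcal B(v)\ge\mathbb E_R[F_N]\ge\mathbb E_R[F_{N-1}]\ge\dots\ge F_0$. ∎

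**Proof of Corollary 1.** By Markov's inequality and (2), $\mathbb P(F>a\,\mathcal B(v))\le a^{-q}$ for every $a>0$. For parts 1 and 2, take $q=\ell$ and $a=e$. For part 3, take $a=\delta^{-1/q}$. In each case, Lemma 2 verifies the hypothesis of Theorem 1. ∎

**Proof of Proposition 1.** *Part 1.* Choose $b$ with $\|b+Z\|_{L^{2q}}^2>\|b\|^2+v$, and let $F=\prod_k\|b+z_k\|^2$. Successive conditioning gives $\mathcal B(v)\le(\|b\|^2+v)^N$. On the other hand, $\|F\|_{L^q}=\|b+Z\|_{L^{2q}}^{2N}$. Let $N\to\infty$.

*Part 2.* For $v\ge2$, define
$$F=\prod_{t\in[T]}\Big(1+\frac{z_1^tz_2^t}v\Big)\mathbb 1\{|z_1^t|=|z_2^t|=1\}.$$
Take $R$ as in the statement and condition on the iterations before $t$. Let $m_i=R(|z_i^t|=1)$ and $\xi_i=\mathbb E_R[z_i^t\mathbb 1\{|z_i^t|=1\}]$. Since $z_i^t$ has mean zero, $\xi_i=-\mathbb E_R[z_i^t\mathbb 1\{|z_i^t|\ne1\}]$. The Cauchy–Schwarz inequality gives $\xi_i^2\le v(1-m_i)$. Hence the $t$-th factor has conditional mean
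$$m_1m_2+\frac{\xi_1\xi_2}v\le\sqrt{m_1m_2}+\sqrt{(1-m_1)(1-m_2)}\le1,$$
and $\mathbb E_R[F]\le1$.

Now let the noises be independent random signs. Put $s=\sqrt{\log(1/\delta)}\ge2$ and $T=\lceil s^2v^2\rceil$. As $v\to\infty$, the central limit theorem shows that $\log F$ converges in law to $\mathcal N(-s^2/2,s^2)$. Thus $\mathbb P(F>\delta^{-1/2})$ tends to $\mathbb P(\mathcal N(0,1)>s)$. For $s\ge2$, this exceeds $e^{-s^2}=\delta$. ∎

**Proof of Proposition 2.** By truncation, we may assume that $F$ is bounded. Let $\mathcal C$ be the set of finitely supported zero-mean laws with second moment strictly below $v'$. Define $\Phi_N=F$ and
$$\Phi_{k-1}(z_{<k})=\sup_{\nu\in\mathcal C}\int\Phi_k(z_{<k},z)\,\nu(dz).$$
Each $\Phi_k$ is bounded and lower semicontinuous. Apply Fact 4, at each history, to the functions $z$, $\|z\|^2$ and $\Phi_k(z_{<k},z)$. This shows that $\mathbb E_R[\Phi_k\mid z_{<k}]\le\Phi_{k-1}$ for every $R\in\mathcal M(v)$. Hence $\mathcal B(v)\le\Phi_0$.

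Fix $\epsilon>0$ and a unit vector $u$. We build a finite tree of histories, one node at a time, so that distinct nodes have distinct query points. At a node $z_{<k}$, choose $\nu\in\mathcal C$ within $\epsilon$ of the supremum. Split each atom $z$ equally between $z+tu$ and $z-tu$. For small $t>0$, the new law is in $\mathcal C$. By lower semicontinuity, it is within $2\epsilon$ of the supremum.

By injectivity, only finitely many values of $z_k$ lead to a query point that is already in use, so $t$ can be chosen to avoid them. Injectivity also gives the children of this node distinct query points.

Define a memoryless oracle by using the law of each node at its query point, and zero noise at all other points. For this oracle, $B\ge\mathbb E[F]\ge\Phi_0-2N\epsilon$. Let $\epsilon\downarrow0$. ∎

**Proof of Theorem 2.** The algorithm receives the noise $z_k=\hat g_k-\nabla_k$. Let $\beta^2=\sigma^2\ell^{-2/p}\|w\|_{p/2}$, so that $\sqrt{w_k}\,\gamma_k=\beta$ for every $k$.

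*Step 1: the centers.* Let $\mathcal E_k=\{\|o_k-\nabla_k\|\le3\gamma_k\}$. Call an answer good if it lies within $\gamma_k$ of $\nabla_k$. Suppose that more than half of the first $M$ answers are good. Then the ball selected by Algorithm 1 has radius at most $2\gamma_k$ and contains a good answer, so $\mathcal E_k$ holds.

By Markov's inequality, each answer fails to be good with conditional probability at most $(\sigma/\gamma_k)^p=\ell\theta_k$. This is below one by (4). Thus $\mathbb P(\mathcal E_k^c)\le2^M(\ell\theta_k)^{M/2}$. By (4), the event $\mathcal E=\bigcap_k\mathcal E_k$ has probability at least $1-\delta/2$.

*Step 2: the clipped noise.* Let $g$ be the last answer to query $k$, and let $\zeta=g-\nabla_k$. On $\mathcal E_k$, the clipping ball contains the ball of radius $\gamma_k$ around $\nabla_k$. Therefore
$$\|z_k\|\le\min\{\|\zeta\|,7\gamma_k\},\qquad\|z_k-\zeta\|\le\|\zeta\|\,\mathbb 1\{\|\zeta\|>\gamma_k\}.$$
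Put $y_k=z_k\mathbb 1_{\mathcal E_k}/\gamma_k$. Conditionally on the past and on $o_k$, we obtain
$$\|y_k\|\le7,\qquad\|\mathbb Ey_k\|\le\ell\theta_k,\qquad\mathbb E\|y_k\|^2\le7^{2-p}\ell\theta_k\le7\ell\theta_k.$$

Let $u_k$ be any Borel functions of $z_{<k}$ with $\|u_k\|\le1$. Consider either $X_k=\langle u_k,y_k\rangle/7$ or $X_k=\|y_k\|^2/49$. In both cases $|X_k|\le1$, and $X_k+X_k^2$ has conditional mean at most $2\ell\theta_k/7$. Since $e^x\le1+x+x^2$ for $x\le1$, successive conditioning gives
$$\mathbb E\exp\Big(\sum_kX_k\Big)\le e^{2\ell/7}.\tag{6}$$

*Step 3: conditioning on failure.* Let $x=e(A+144\beta^2\ell^2)$ and $\mathcal A=\mathcal E\cap\{F>x\}$. Suppose that $\mathbb P(\mathcal A)>\delta/2$, so that $\log(1/\mathbb P(\mathcal A))\le\ell$. Let $Q$ be the law of $(z_k)_k$ given $\mathcal A$, which has bounded support. Define $b_k$ as in Lemma 4, and take $u_k=b_k/\|b_k\|$, with $u_k=0$ when $b_k=0$.

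Fact 2 and (6) give $\mathbb E[\sum_kX_k\mid\mathcal A]\le9\ell/7$ for both choices of $X_k$. Since $\mathbb E_Q\|b_k\|=\mathbb E_Q\langle u_k,z_k\rangle$, these two bounds read
$$\mathbb E_Q\sum_k\sqrt{w_k}\|b_k\|\le9\beta\ell,\qquad\sum_kw_k\mathbb E_Q\|z_k\|^2\le63\beta^2\ell.$$
Apply Lemma 4 with $s=9\beta\ell$. Since $F>x$ holds $Q$-almost surely, Jensen's inequality shows that the left-hand side exceeds $x/e$. The right-hand side is at most $A+81\beta^2\ell^2+63\beta^2\ell\le x/e$. This is a contradiction. Hence $\mathbb P(F>x)\le\mathbb P(\mathcal A)+\mathbb P(\mathcal E^c)\le\delta$. ∎

## E Analysis Setup for Bias-Corrected Methods

**Proof of Lemma 1.** For both methods, double stochasticity gives $\bar x^{t+1}=\bar x^t-\alpha_t\bar g^t$. Let $r_0=(1+\lambda)/2=1-2/\tau$ and $k=t-s$. We will use
$$\lambda\le r_0^2,\qquad(k+1)r_0^k\le\sum_{j\ge0}r_0^j=\frac\tau2,\qquad\alpha_sr_0^k\le\alpha_tr^k.\tag{7}$$
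The last inequality follows from $(1+1/\tau)r_0\le r$.

*GT.* Put $\widetilde W_j=W_j-J$. Unrolling the two recursions gives $\mathbf e^{t+1}=-\sum_{s\le t}S_{t,s}(\mathbf g^s-\mathbf g^{s-1})$, where
$$S_{t,s}=\sum_{j=s}^t\alpha_j(\widetilde W_t\cdots\widetilde W_j)(\widetilde W_j\cdots\widetilde W_s),\qquad S_{t,t+1}=0.$$
Thus $H_{t,s}=S_{t,s}-S_{t,s+1}$ annihilates $\mathbf 1$, and $\sum_sH_{t,s}=S_{t,1}$. Both $S_{t,s}$ and $S_{t,s+1}$ have norm at most $(k+1)\alpha_s\lambda^k\le\frac\tau2\alpha_tr^k$. This proves the first claim. It also proves the bound on $\sum_sH_{t,s}$ with $c=1$.

Now let $W$ be symmetric and positive semidefinite. On an eigenvector orthogonal to $\mathbf 1$, with eigenvalue $\chi\in[0,\lambda]$, the matrix $H_{t,s}$ acts as
$$\alpha_s\chi^{k+2}-(\alpha_{s+1}+\dots+\alpha_t)\chi^{k+1}(1-\chi).$$
Since $k(1-\chi)\chi^{k/2}\le2/e$, both terms lie in $[0,\alpha_sr_0^k]$. By (7), $\|H_{t,s}\|\le\alpha_tr^k$.

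*ED.* The vector $\mathbf e^{t+1}$ is a linear function of the vectors $(I-J)\mathbf g^s$, and the recursion decouples along the eigenvectors of $W$. Fix an eigenvalue $\chi\in[0,\lambda]$. With zero input,
$$x^{t+1}=\chi(x^t-\alpha_tu^t),\qquad\alpha_tu^{t+1}=(1-\chi)x^t+\chi\alpha_tu^t.$$
Let $E_t=(x^t)^2+\frac\chi{1-\chi}(\alpha_tu^t)^2$. Direct expansion gives
$$(x^{t+1})^2+\frac\chi{1-\chi}(\alpha_tu^{t+1})^2=\chi E_t.$$
Since $\alpha_{t+1}\le\alpha_t$, it follows that $E_{t+1}\le\chi E_t$.

From the zero state, a unit input at time $s$ produces $E_{s+1}\le\chi\alpha_s^2$. Hence $\|H_{t,s}\|\le\alpha_sr_0^k$. Under a constant unit input, the pair $(x^t,u^t+1)$ follows the zero-input recursion from $(0,1)$, with $E_1\le\tau\alpha_1^2$. Hence $\|\sum_sH_{t,s}\|\le\sqrt\tau\,\alpha_1r_0^t$. Both required bounds now follow from (7). ∎

We next derive the MSE inequality behind Theorems 3 and 4. The resulting MSE rates are essentially those of [16, 17, 18]. We give a full proof because we need them for martingale noise.

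For a stacked vector, write $|\mathbf v|^2=\frac1n\sum_i\|v_i\|^2$. Let $\overline\nabla^t=\frac1n\sum_i\nabla f_i(x_i^t)$. Under a square-integrable martingale noise, define
$$\phi_t=\mathbb Ef(\bar x^t)-f^\star,\quad G_t=\mathbb E\|\nabla f(\bar x^t)\|^2,\quad\Gamma_t=\mathbb E\|\overline\nabla^t\|^2,\quad C_t=\mathbb E|\mathbf e^t|^2,\quad V_t=\mathbb E|\mathbf z^t|^2,$$
and
$$U_t=G_t+L^2C_t+\Gamma_t,\qquad D_t=\frac1n\sum_i\mathbb E\|\nabla f(x_i^t)\|^2,\qquad\eta_t=\frac{L\alpha_t}n+45c^2\tau L^2\alpha_t^2.$$
Smoothness gives $D_t\le2U_t$. Distinct noise vectors are uncorrelated, so $\mathbb E\|\bar z^t\|^2=V_t/n$.

**Lemma 5.** Let Assumption 1 hold, and consider a $(c,\tau)$-bias-corrected method with a schedule as in Definition 2 and $\alpha_1\le1/(LK)$. Then
$$C_{t+1}\le5c^2\alpha_t^2\Big[\sum_{j\le t}r^{t-j}\big(2V_j+\tau(L^2C_j+\Gamma_j)\big)+\tau^2r^{t-1}\Delta_g\Big].\tag{8}$$
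Suppose in addition that, for some numbers $\bar v_t\ge0$,
$$V_t\le\bar v_t+\varrho^2D_t.\tag{9}$$
Let $\omega_1,\dots,\omega_T>0$ be such that $\beta_t:=\omega_t\alpha_t$ satisfies $\beta_{t+1}\le(1+\frac1{2\tau})\beta_t$. Then
$$\sum_{t\in[T]}\omega_t\Big(\phi_{t+1}-\phi_t+\frac{\alpha_t}3G_t\Big)+\frac1{12}\sum_{t\in[T]}\beta_tU_t\le\frac12\sum_{t\in[T]}\beta_t\eta_t\bar v_t+\frac{\tau\beta_1\Delta_g}{12}.\tag{10}$$

**Proof.** Write $\nabla\mathbf f(x)=(\nabla f_i(x))_{i\in[n]}$ and $S_t=\sum_sH_{t,s}$. Decompose $\mathbf g^s=\mathbf z^s+\mathbf d^s+\nabla\mathbf f(\bar x^s)$, where $|\mathbf d^s|\le L|\mathbf e^s|$. Then
$$-\mathbf e^{t+1}=\sum_sH_{t,s}\mathbf z^s+\sum_sH_{t,s}\mathbf d^s+S_t\nabla\mathbf f(x^1)+\mathbf p,$$
where
$$\mathbf p=\sum_sH_{t,s}\big(\nabla\mathbf f(\bar x^s)-\nabla\mathbf f(\bar x^t)\big)+S_t\big(\nabla\mathbf f(\bar x^t)-\nabla\mathbf f(x^1)\big).$$
The second moments of the first three terms are at most $c^2\alpha_t^2$ times
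$$\sum_sr^{t-s}V_s,\qquad\tau L^2\sum_sr^{t-s}C_s,\qquad\tau^2r^{t-1}\Delta_g.$$
These bounds follow, respectively, from orthogonality, the Cauchy–Schwarz inequality and $S_t\mathbf 1=0$.

To bound $\mathbf p$, let $\pi_s=r^{t-s}(1+\tau\mathbb 1\{s=1\})$, so that $\sum_{s\le j}\pi_s\le2\tau r^{t-j}$. We have
$$|\mathbf p|\le c\alpha_tL\sum_s\pi_s\|\bar x^t-\bar x^s\|\le c\alpha_tL(I_1+I_2),$$
where
$$I_1=\sum_s\pi_s\sum_{j=s}^{t-1}\alpha_j\|\overline\nabla^j\|,\qquad I_2=\sum_s\pi_s\Big\|\sum_{j=s}^{t-1}\alpha_j\bar z^j\Big\|.$$
For $I_1$, exchange the sums and apply Cauchy–Schwarz. For $I_2$, apply Cauchy–Schwarz, use orthogonality, and then exchange the sums. This gives
$$\mathbb EI_1^2\le4\tau^3\alpha_1^2\sum_jr^{t-j}\Gamma_j,\qquad\mathbb EI_2^2\le4\tau^2\alpha_1^2\sum_jr^{t-j}V_j.$$
Since $2\tau L\alpha_1\le1$, combining the five bounds proves (8).

Next, let $X=L^2\sum_{t\in[T]}\beta_tC_t$ and $Y=\sum_{t\in[T]}\beta_t\Gamma_t$. The condition on $\beta_t$ gives
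$$\sum_{t=j}^{T-1}\beta_{t+1}\alpha_t^2r^{t-j}\le\frac32\beta_j\alpha_j^2\sum_{k\ge0}\Big(1-\frac1{2\tau}\Big)^k=3\tau\beta_j\alpha_j^2.$$
Multiply (8) by $L^2\beta_{t+1}$ and sum over $t$. Using $C_1=0$ and $15c^2\tau^2L^2\alpha_1^2\le1/9$, we obtain
$$X\le\frac{X+Y}9+30c^2\tau L^2\sum_t\beta_t\alpha_t^2V_t+\frac{\tau\beta_1\Delta_g}9.\tag{11}$$

By smoothness,
$$\phi_{t+1}\le\phi_t-\alpha_t\mathbb E\langle\nabla f(\bar x^t),\overline\nabla^t\rangle+\frac{L\alpha_t^2}2\Big(\Gamma_t+\frac{V_t}n\Big).$$
Since $\|\nabla f(\bar x^t)-\overline\nabla^t\|\le L|\mathbf e^t|$ and $L\alpha_t\le1/2$, polarization yields
$$\phi_{t+1}-\phi_t+\frac{\alpha_t}2G_t\le\frac{\alpha_t}2L^2C_t-\frac{\alpha_t}4\Gamma_t+\frac{L\alpha_t^2}{2n}V_t.$$
Multiply by $\omega_t$ and sum. Write $\frac12X-\frac14Y=\frac34X-\frac14(X+Y)$, and apply (11) to $\frac34X$. The result is
$$\sum_t\omega_t\Big(\phi_{t+1}-\phi_t+\frac{\alpha_t}3G_t\Big)+\frac16\sum_t\beta_tU_t\le\frac12\sum_t\beta_t\eta_tV_t+\frac{\tau\beta_1\Delta_g}{12}.$$
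Finally, the definition of $K$ gives $\varrho^2\eta_t\le\frac1{24}+\frac{45}{2304}\le\frac1{12}$. By (9), $\frac12\eta_tV_t\le\frac12\eta_t\bar v_t+\frac1{12}U_t$, which proves (10). ∎

The following lemma performs the transfer in both regimes.

**Lemma 6.** Let $A\ge0$ and $b_1,\dots,b_T>0$. Suppose that $\mathbb E[F]\le A+\sum_tb_t\bar v_t$ for every square-integrable martingale noise and all numbers $\bar v_t$ satisfying (9). In the heavy-tailed regime, give call $(i,t)$ the weight $b_t/n$. Then, in either regime, with probability at least $1-\delta$,
$$F\le e\Big(A+144\,\varsigma^2\sum_tb_t\Big).$$

**Proof.** For light tails, consider the profile $v_i^t=4\ell(\sigma_i^2+\rho^2\|\nabla f(x_i^t)\|^2)$. The updates are linear and the gradients are Lipschitz, so induction on $t$ shows that every $R\in\mathcal M(v)$ is square-integrable. Every such $R$ satisfies (9) with $\bar v_t=4\varsigma^2$. Apply Corollary 1(1).

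For heavy tails, the choice $\bar v_t=V_t$ gives (3) with the stated weights. Apply Theorem 2 together with the power mean inequality $\|w\|_{p/2}\le(nT)^{2/p-1}\sum_kw_k$. ∎

## F Proofs for Non-convex Costs

**Proof of Theorem 3.** Let $F$ be the average of squared gradient norms in the statement. Take $\omega_t=1$ in (10). Since $\phi_{T+1}\ge0$,
$$\mathbb E[F]=\frac1T\sum_tD_t\le\frac2T\sum_tU_t\le\frac{24\Delta_f}{\alpha T}+\frac{2\tau\Delta_g}T+\frac{12\eta_1}T\sum_t\bar v_t.$$
Lemma 6, with $b_t=12\eta_1/T$, proves the first bound. The clipping weights are all equal, so $\theta_k=1/(nT)$. The second bound follows by substituting the step-size. ∎

## G Proofs for PŁ Costs

**Proof of Theorem 4.** Let $a_t=t_0+\max\{0,t-\lfloor T/2\rfloor\}$, so that $\mu\alpha_t/2=3/a_t$ and $\alpha_1=1/(LK)$. For $0\le t\le T$, set
$$\omega_t=\prod_{s=t+1}^T\Big(1-\frac3{a_s}\Big).$$
Since $t_0\ge144\tau$, we have $\alpha_t/\alpha_{t+1}\le1+1/\tau$ and $\beta_{t+1}/\beta_t\le(1-3/t_0)^{-1}\le1+\frac1{2\tau}$. Thus Lemma 5 applies.

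We record three consequences of these choices.

- Since $\lfloor T/2\rfloor\ge T/3$, we have $\omega_0\le e^{-T/t_0}$. Also $\omega_1\le2\omega_0$, so $2\tau\beta_1\le\omega_0/L$.
- Bernoulli's inequality gives $1-3/a_s\le(a_{s-1}/a_s)^3$. Hence $\omega_t\le(\alpha_T/\alpha_t)^3$, and so $\beta_t\eta_t\le\alpha_T\eta_T$.
- Since $\beta_T=\alpha_T$ and $r(1+\frac1{2\tau})\le1$, we have $\alpha_Tr^{T-t}\le\beta_t$.

By Assumption 2, $\frac{\alpha_t}3G_t\ge\frac{\mu\alpha_t}2\phi_t$. The first sum in (10) is therefore at least
$$\sum_t(\omega_t\phi_{t+1}-\omega_{t-1}\phi_t)=\phi_{T+1}-\omega_0\Delta_f.$$
It follows that
$$12\phi_{T+1}+\sum_t\beta_tU_t\le12\omega_0\Delta_f+\tau\beta_1\Delta_g+6\alpha_T\eta_T\sum_t\bar v_t.\tag{12}$$
Next, apply (8) at $t=T$, together with (9) and $5c^2L\alpha_T(4\varrho^2+\tau)\le1$. This gives
$$LC_{T+1}\le\sum_t\beta_tU_t+\tau\beta_1\Delta_g+10c^2L\alpha_T^2\sum_tr^{T-t}\bar v_t.\tag{13}$$

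Let $F=\frac1n\sum_i(f(x_i^{T+1})-f^\star)$. Apply smoothness around $\bar x^{T+1}$. The linear terms average to zero, so $\mathbb E[F]\le\phi_{T+1}+LC_{T+1}$. Combining (12) and (13),
$$\mathbb E[F]\le e^{-T/t_0}\Big(12\Delta_f+\frac{\Delta_g}L\Big)+\sum_tb_t\bar v_t,\qquad b_t=6\alpha_T\eta_T+10c^2L\alpha_T^2r^{T-t}.$$
Since $\alpha_T\le12/(\mu T)$ and $\kappa\ge1$,
$$\sum_tb_t=\mathcal O\Big(\frac\kappa{\mu nT}+\frac{\kappa^2c^2\tau}{\mu T^2}\Big).$$
Lemma 6 now proves the theorem. The clipping weights $b_t/n$ satisfy
$$\max_k\theta_k\le\frac1{nT}\cdot\frac{\max_tb_t}{\min_tb_t}\le\frac{1+2c^2n}{nT}\le\frac{3c^2}T,$$
as stated in Section 4.4. ∎

## H On the Transient Time

We track only $n$ and the network parameters, under light tails or under heavy tails with $p=2$. Then $K$ and $t_0$ have order $c^2\tau$.

In Theorem 3, the higher-order terms are $\mathcal O(nc^2\tau/T)$. They are dominated by $1/\sqrt{nT}$ once $T\ge n^3c^4\tau^2$.

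In Theorem 4, the factor multiplying $1/(nT)$ is bounded once $T\ge nc^2\tau$. For the exponential term, note that $Te^{-T/(2t_0)}\le2t_0$. Hence $e^{-T/t_0}\le1/(nT)$ once $T\ge2t_0\log(2nt_0)$. The transient time is therefore $\mathcal O\big(c^2\tau(n+\log(c\tau))\big)$.

Substituting $\tau=4/(1-\lambda)$, and $c=\tau$ or $c=1$ from Lemma 1, gives the last two rows of Table 1.
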